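# Lagrangian Bounds for the Star-Star Concentrator Location Problem with Distance-Based Costs: A Ratio Independent of the Capacity

Claude

*Autonomous unpublished manuscript*

The star-star concentrator location problem (SSCLP) is considered for metric line costs, a common capacity $k$, and concentrator costs consisting of a fixed charge plus a multiple of the distance to the central site. It is shown that the optimum is then at most 2.73 times Mirzaian's Lagrangian lower bound, for every $k$. No constant below 2 is possible, and for unrestricted concentrator costs the ratio can equal $k$. In the same model the duality gap is shown to be at most twice the cost of an optimal uncapacitated network, and this factor is best possible. The method also applies to metric facility location with hard capacities and equal opening costs. There the bound of 4 on the integrality gap of the standard linear program is lowered to 2.78, and to $2+1/e<2.37$ if the capacities are equal too. All three ratios are attained in expectation by randomized polynomial-time algorithms.

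## I. INTRODUCTION

In SSCLP, terminals $1,\dots,n$ must be joined to a central site $0$, either directly or through concentrators placed at some of the sites $1,\dots,m$. A line from terminal $i$ to site $j$ costs $c_{ij}$. A concentrator at site $j$, together with its line to the central site, costs $d_j$. It serves at most $k$ terminals, and a site holds at most one concentrator.

Mirzaian [13] showed that relaxing the assignment constraints gives a Lagrangian bound equal to the linear programming bound strengthened by the inequalities $x_{ij}\le y_j$. He proved a worst-case ratio of $k$, but observed gaps below 2.8%. His test networks have a property that his analysis does not use: $c$ is a metric and $d_j=2c_{j0}$. We ask whether pricing the high-speed line by its length removes the dependence on $k$. The triangle inequality alone does not (Section VI).

The answer is yes. If $c$ is a metric and $d_j=a+\mu c_{j0}$ with $a,\mu\ge0$, the ratio is at most 2.73. Its supremum is at least 2, and we do not determine it exactly. The result concerns Mirzaian's lower bound. The networks are constructed by a different algorithm from his.

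The strengthened program is the standard relaxation of capacitated facility location. For metric instances with equal opening costs, Levi, Shmoys, and Swamy [10] bounded its gap by 5, and Kao [9] by 4. The extension in [12] depends on the ratio of the largest to the smallest opening cost, which is unbounded here. For general opening costs, constant gaps are known for a stronger relaxation [4, 9]. Local search gives the ratio $3+\varepsilon$ for equal capacities [2] and for equal opening costs [7], measured against the integer optimum. These are the best earlier guarantees that we know of for our two models. The ratios below are smaller, and they hold against the linear program.

Several ingredients are borrowed. Aardal et al. [1] group the demand at a few points and round up a vertex with few fractional facilities; see also [10]. Independent sampling of facilities is used by Chudak and Shmoys [6], and exponential clocks by An et al. [3]. We also use, as a black box, a rounding theorem for the uncapacitated problem [8], which rests on [5] and on work of OpenAI.

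We add two steps. One is an unbiased random assignment that respects every capacity in every outcome, so that only the demand missed by the sample has to be grouped. The other uses the direct lines to pay for partly filled concentrators of unequal cost.

## II. COST MODELS AND RELAXATIONS

All data are rational and all instances are feasible. Terminals and sites are points of a metric space with distance $c$, and points may coincide. We consider two models.

**Model A.** This is SSCLP with $d_j=a+\mu c_{j0}$ and capacity $k_j=k$ for $j\ge1$, where $a,\mu\ge0$. We put $\kappa=\mu/k$. For the central site we put $d_0=0$, $k_0=\infty$, and $y_0=1$.

**Model E.** There is no central site, and the index $0$ is omitted everywhere. Every site has the same cost $d_j=d\ge0$. The capacities $k_j$ are arbitrary positive integers.

In either model the problem is

$$v(\mathrm P)=\min\ \sum_{i,j}c_{ij}x_{ij}+\sum_j d_jy_j \tag{P}$$

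subject to

(i) $\sum_j x_{ij}=1$ for all $i$;

(ii) $\sum_i x_{ij}\le k_jy_j$ for $j\ge1$;

(iii) $x_{ij},y_j\in\{0,1\}$.

Following [13], $\bar{\mathrm P}$ is obtained by replacing (iii) with $0\le x_{ij},y_j\le1$, and $\bar{\mathrm P}_2$ by adding $x_{ij}\le y_j$ to $\bar{\mathrm P}$. The Lagrangian dual obtained by relaxing (ii) has value $v(\bar{\mathrm P})$. The one obtained by relaxing (i) has value $v(\bar{\mathrm P}_2)$ [13, Eq. (4) and Theorem 4].

The problem in which an open concentrator has unlimited capacity is denoted by $\mathrm P_\infty$. We write $d(Y)=\sum_{j\in Y}d_j$ and $\gamma=1+2/e$.

Once the open sites are fixed, P is a transportation problem and has an integral optimum. To bound its cost it therefore suffices to exhibit a fractional assignment. By the triangle inequality, this assignment may route demand through intermediate points.

## III. AN AGGREGATED TRANSPORTATION PROBLEM

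Suppose that an amount $W_h\ge0$ of demand has been collected at each site $h$ of a set $H\subseteq\{1,\dots,m\}$. We call these sites *hubs*. A hub is only a meeting point and need not receive a concentrator. Given a set $J\subseteq\{1,\dots,m\}$ of available sites and a number $\theta\ge1$, consider

$$v(\mathrm T)=\min\sum_{h\in H}\ \sum_{j\in J\cup\{0\}}\Big(\theta c_{hj}+\frac{d_j}{k_j}\Big)\varphi_{hj}\tag{T}$$

subject to

(i) $\sum_j\varphi_{hj}=W_h$ for $h\in H$;

(ii) $\sum_h\varphi_{hj}\le k_j$ for $j\in J$;

(iii) $\varphi\ge0$.

The *load* of site $j$ is $\ell_j=\sum_h\varphi_{hj}$. A site $j\in J$ is *partial* if $0<\ell_j<k_j$. For a partial site, let $h(j)$ be a hub nearest to $j$ among those with $\varphi_{hj}>0$.

**Lemma 1.** At a vertex of T, the hubs $h(j)$ of different partial sites are different.

*Proof.* Consider the bipartite graph of pairs $(h,j)$ with $\varphi_{hj}>0$. Suppose a path joins two partial sites. Alternately adding and subtracting $\varepsilon$ along it preserves (i) and changes only the loads of its two ends. For small $|\varepsilon|$ both signs of $\varepsilon$ are feasible, which is impossible at a vertex. So each component has at most one partial site, and $h(j)$ lies in the component of $j$. ■

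**Procedure PACK** (in Model A, for $\mu<k$)

*Step 1.* Set $\theta=2-\kappa$ in Model A and $\theta=1$ in Model E. Find an optimal vertex of T.

*Step 2.* In Model A, forward to the central site the load of every $j\in J$ with $\ell_j<\mu$.

*Step 3.* Open every site of $J$ that still has a positive load.

End.

**Lemma 2.** If T is feasible, PACK serves the demand at the hubs at a total opening and line cost of at most $v(\mathrm T)+d(H)$.

*Proof.* The sum $\sum(c_{hj}+d_j/k_j)\varphi_{hj}$ pays for the flow $\varphi$ and contributes $\ell_jd_j/k_j$ to site $j$. This pays for every full site. In Model E each partial site needs at most $d$ more, and Lemma 1 completes the proof.

In Model A let $j$ be partial, and write $\ell=\ell_j$, $h=h(j)$, and $b=c_{hj}$. If $\ell\ge\mu$, the site is opened. Since $d_j\le d_h+\mu b$, the unpaid amount is

$$d_j(1-\ell/k)\le d_h+(\mu-\kappa\ell)b\le d_h+(1-\kappa)\ell b.$$

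If $\ell<\mu$, the load is forwarded. Since $d_j/k\ge\kappa c_{j0}$ and $\ell c_{h0}\le d_h$, the unpaid amount is

$$\ell c_{j0}-\ell d_j/k\le(1-\kappa)\ell(c_{h0}+b)\le d_h+(1-\kappa)\ell b.$$

By the choice of $h(j)$ we have $\ell b\le\sum_{h'}c_{h'j}\varphi_{h'j}$. By Lemma 1, the unpaid amounts therefore total at most $d(H)+(1-\kappa)\sum c_{hj}\varphi_{hj}$. Since $\theta=1+(1-\kappa)$, the lemma follows. ■

Lemma 1 already bounds the absolute duality gap.

**Theorem 1.** In Model A,

$$v(\mathrm P)-v(\bar{\mathrm P}_2)\le v(\mathrm P)-v(\bar{\mathrm P})\le 2\,v(\mathrm P_\infty).$$

*Proof.* The first inequality is clear. Take an optimal uncapacitated network, with concentrator set $H$ and line cost $L$. Terminals joined directly to the central site keep their lines. Move every other terminal to its concentrator, and form T with $\theta=1$ and all sites available.

Let each moved terminal return to its own position and then follow an optimal solution of $\bar{\mathrm P}$. This shows that $v(\mathrm T)\le L+v(\bar{\mathrm P})$.

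Take an optimal vertex of T and open every site that it uses. If $\varphi_{hj}>0$, then $c_{hj}\le c_{h0}$, since otherwise this flow would be cheaper at the central site. Hence $d_j\le a+2\mu c_{h0}\le2d_h$. By Lemma 1 the partial sites cost at most $2d(H)$. The network thus costs at most

$$L+v(\mathrm T)+2d(H)\le v(\bar{\mathrm P})+2\big(L+d(H)\big).\qquad ■$$

For example, fix $a$ and $\mu$, place all points in the unit square with the rectilinear metric, and let every terminal be a site. One concentrator in each occupied cell of a $q\times q$ grid gives $v(\mathrm P_\infty)\le q^2(a+2\mu)+2n/q$. Both duality gaps are then $O(n^{2/3})$, uniformly in $k$.

## IV. TWO ROUNDING STEPS FOR $\bar{\mathrm P}_2$

Fix a rational optimal solution $(x,y)$ of $\bar{\mathrm P}_2$, and put

$$F=\sum_jd_jy_j,\qquad C=\sum_{i,j}c_{ij}x_{ij}.$$

Sites with $y_j=0$ are discarded. The detour through a hub is expensive, so we first serve most of the demand without it.

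### A. The Random Assignment

Each row $x_i=(x_{ij})_j$ belongs to the polytope

$$\Big\{\xi:\ \sum_j\xi_j=1,\ \ 0\le\xi_j\le y_j\Big\}.$$

Write $x_i$ as a convex combination of at most $m+1$ vertices $\xi_t$, with weights $\omega_t$. We call each index $t$ a *piece* of terminal $i$, and put $c_{tj}=c_{ij}$ and $C_t=\sum_jc_{tj}\xi_{tj}$. Summing over the pieces of all terminals gives

$$\sum_t\omega_t\xi_{tj}=\sum_ix_{ij},\qquad \sum_t\omega_tC_t=C.\tag{1}$$

A vertex has at most one coordinate strictly between its bounds. Let

$$N_t=\{j:\xi_{tj}=y_j\},\qquad s_t=\sum_{j\in N_t}y_j.$$

If $s_t<1$, there is exactly one further site $f$ with $\xi_{tf}>0$, and $\xi_{tf}=1-s_t<y_f\le1$. In particular $0<s_t\le1$.

**Procedure SAMPLE($\tau$)**, for $\tau\ge1$

*Step 1.* Draw independent exponential variables $E_j$ with rates $y_j$. Put $U_j=1-e^{-y_jE_j}$, which is uniform on $[0,1]$. Set $S=\{j:U_j\le\tau y_j\}$.

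*Step 2.* For each piece $t$, set $z_t=\xi_{tf}/y_f$ if its further site $f$ exists and $U_f\le y_f$. Otherwise set $z_t=0$.

*Step 3.* Assign the fraction $z_t$ of piece $t$ to $f$, and the fraction $1-z_t$ to the site of $N_t$ with the smallest $E_j$. Denote this assignment by $X_{tj}$.

End.

In Model A the central site always belongs to $S$. The *residual* assignment is $R_{tj}=X_{tj}$ for $j\notin S$, and $R_{tj}=0$ for $j\in S$. Put $u_t=\sum_jR_{tj}$.

**Lemma 3.** SAMPLE($\tau$) has the following properties.

(i) In every outcome, $\sum_t\omega_tX_{tj}\le k_j$ for all $j\ge1$, whether or not $j\in S$.

(ii) $\mathbb E\,d(S)\le\tau F$ and $\mathbb E X_{tj}=\xi_{tj}$.

(iii) $\mathbb E R_{tj}\le\xi_{tj}e^{-\tau s_t}$ and $\mathbb E u_t\le s_te^{-\tau s_t}\le1/(e\tau)$.

*Proof.* (i) We always have $X_{tj}\le\xi_{tj}/y_j$, since the right-hand side equals 1 on $N_t$. By (1), the load of $j$ is at most $\sum_ix_{ij}/y_j\le k_j$.

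(ii) The first statement is immediate, and so is $\mathbb Ez_t=1-s_t$. The minimum of $E_j$ over $N_t$ is attained at $j$ with probability $y_j/s_t$. Since $f\notin N_t$, this event is independent of $z_t$. Thus $\mathbb EX_{tj}=s_t\cdot y_j/s_t=\xi_{tj}$ for $j\in N_t$.

(iii) If $z_t>0$, then $f\in S$ because $\tau\ge1$. So $R_{tj}=0$ outside $N_t$. If $E_j\le\tau$, then $U_j\le y_jE_j\le\tau y_j$, and $j\in S$. Hence $R_{tj}>0$ requires that the minimum over $N_t$ be attained at $j$ and exceed $\tau$. This minimum is exponential with rate $s_t$ and is independent of the index attaining it. Therefore $\mathbb ER_{tj}\le s_t(y_j/s_t)e^{-\tau s_t}$. Summing over $N_t$ gives the bound on $\mathbb Eu_t$. ■

### B. The Choice of Hubs

We use the following result of Hajiaghayi, Mahdian, and Mirrokni.

**Theorem A** [8, Theorem 4.1]. Consider metric uncapacitated facility location with unit demands and arbitrary nonnegative opening costs; points may coincide. Let any feasible rational solution of the standard relaxation ($\sum_jx_{ij}=1$, $0\le x_{ij}\le y_j\le1$) be given, with opening cost $F'$ and connection cost $C'$. Then an integral solution of cost at most $F'+\gamma C'$ can be found in deterministic polynomial time.

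Throughout, $\delta=1/1000$.

**Lemma 4.** Let rational numbers $\lambda>0$ and $u'_t\in[0,1]$ be given. Let $w_i$ be the sum of $\omega_tu'_t$ over the pieces of terminal $i$. In polynomial time we can find a set $H$ of sites such that

$$d(H)+\lambda\sum_{i:\,w_i>0}w_i\rho_i\le F+\gamma\lambda\Big(\sum_t\omega_tu'_tC_t+\delta C\Big),$$

where $\rho_i$ is the distance from $i$ to $H$.

*Proof.* If all $w_i$ vanish, take $H=\emptyset$. Otherwise place $n_i=\lceil w_i/\delta\rceil\le1000$ unit clients at each terminal $i$. Give each of them the fractional assignment

$$\frac1{\delta n_i}\Big(\sum_{t\text{ of }i}\omega_tu'_t\,\xi_t+(\delta n_i-w_i)\,x_i\Big).$$

This is a convex combination of vectors that sum to 1 and are bounded by $y$, so it is feasible with $y$. Since $\delta n_i-w_i\le\delta$, the total connection cost is at most $(\sum_t\omega_tu'_tC_t+\delta C)/\delta$. Apply Theorem A with opening costs $d_j/(\lambda\delta)$, multiply its bound by $\lambda\delta$, and use $w_i\le\delta n_i$. ■

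## V. APPROXIMATION ALGORITHM AND WORST-CASE RATIOS

In Model A, call a terminal $i$ and its pieces *near* if $c_{i0}<a/k$. In Model E nothing is near. The number $\theta$ is as in PACK.

**Algorithm ROUND($\tau$)**

1. Solve $\bar{\mathrm P}_2$ and split the terminals into pieces.
2. Call SAMPLE($\tau$), and open the sites of $S$.
3. Send the residual demand of the near pieces to the central site.
4. Apply Lemma 4 with $\lambda=1+\theta$, taking $u'_t=0$ for near pieces and $u'_t=u_t$ for the others. Move each amount $w_i$ to the nearest site of $H$. Demand that reaches the central site stays there.
5. Call PACK for the hubs $H\setminus\{0\}$, with $J=\{1,\dots,m\}\setminus S$.
6. Output a cheapest integral assignment to the central site, if there is one, and the sites opened in Steps 2 and 5.

End.

The algorithm runs in polynomial time, with the usual convention that the random variables $E_j$ can be drawn and compared.

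**Lemma 5.** In every outcome the output is feasible, and its cost $Z$ satisfies

$$Z\le d(S)+F+\gamma(1+\theta)\delta C+\sum_t\omega_t\Big(\sum_jc_{tj}X_{tj}+Q_t\Big).\tag{2}$$

Here $Q_t=u_tc_{t0}$ for near pieces, and for the other pieces

$$Q_t=\sum_jR_{tj}\Big((\theta-1)c_{tj}+\frac{d_j}{k_j}\Big)+\gamma(1+\theta)u_tC_t.\tag{3}$$

*Proof.* Serve the assignment $X-R$ at the sites of $S$. By Lemma 3(i) this respects their capacities. Together with the opening of $S$, it costs $d(S)+\sum_t\omega_t\sum_jc_{tj}(X_{tj}-R_{tj})$. Step 3 costs $\omega_tu_tc_{t0}$ for each near piece, and Step 4 costs $\sum_iw_i\rho_i$.

To bound $v(\mathrm T)$, send the demand of each piece from its hub to the sites prescribed by $R$. These sites lie in $J$, and Lemma 3(i) shows that the flow is feasible. The triangle inequality gives

$$v(\mathrm T)\le\theta\sum_iw_i\rho_i+\sum_{t\text{ not near}}\omega_t\sum_jR_{tj}\Big(\theta c_{tj}+\frac{d_j}{k_j}\Big).$$

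By Lemma 2, Step 5 costs at most $v(\mathrm T)+d(H)$, and it uses no concentrator of $S$. Add these costs, and bound $d(H)+(1+\theta)\sum_iw_i\rho_i$ by Lemma 4. Step 6 does not increase the total. ■

**Theorem 2.** In Model A, for all $a$, $\mu$, and $k$,

$$v(\mathrm P)\le2.73\,v(\bar{\mathrm P}_2).$$

A network whose expected cost satisfies this bound can be found in polynomial time.

*Proof.* If $\mu\ge k$, then $c_{ij}+d_j/k\ge c_{i0}$ for all $i$ and $j\ge1$. Joining every terminal directly to the central site is then optimal even in $\bar{\mathrm P}$. So let $\mu<k$, and run ROUND($\tau$).

Put $D_t=\sum_j\xi_{tj}d_j/k$. By (1) and constraint (ii) of P,

$$\sum_t\omega_tD_t\le F.\tag{4}$$

We claim that every piece satisfies

$$Q_t\le\sum_{j\ge1}c_{tj}R_{tj}+u_t\big(D_t+\xi_{t0}c_{t0}+3\gamma C_t\big).\tag{5}$$

For a near piece, $c_{t0}<a/k\le d_j/k$ for all $j\ge1$. Hence $c_{t0}\le D_t+\xi_{t0}c_{t0}$, and (5) follows.

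Now let $t$ not be near, and let $j\ge1$. For $l\ge1$ we have $d_j\le d_l+\mu(c_{tj}+c_{tl})$. For $l=0$ the same inequality holds with $a$ added on the right. Average over $l$ with weights $\xi_{tl}$, divide by $k$, and use $a/k\le c_{t0}$. This gives

$$d_j/k\le D_t+\xi_{t0}c_{t0}+\kappa(c_{tj}+C_t).$$

Substitute this in (3), with $\theta=2-\kappa$. The coefficient of $c_{tj}R_{tj}$ becomes $(1-\kappa)+\kappa=1$. The coefficient of $u_tC_t$ becomes $\kappa+\gamma(3-\kappa)\le3\gamma$. Since $R_{t0}=0$, this proves (5).

Take expectations in (5), using Lemma 3(iii) and $s_t\le1$:

$$\begin{aligned}\mathbb EQ_t&\le\frac{D_t}{e\tau}+e^{-\tau s_t}\Big(\sum_{j\ge1}c_{tj}\xi_{tj}+s_t\xi_{t0}c_{t0}+3\gamma s_tC_t\Big)\\&\le\frac{D_t}{e\tau}+(1+3\gamma s_t)e^{-\tau s_t}\,C_t.\end{aligned}$$

The function $(1+3\gamma s)e^{-\tau s}$ has its maximum over the real line at $s=1/\tau-1/(3\gamma)$. By (2), (4), and Lemma 3(ii),

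$$\mathbb EZ\le\Big(1+\tau+\frac1{e\tau}\Big)F+\Big(1+\frac{3\gamma}{\tau}\,e^{\tau/(3\gamma)-1}+3\gamma\delta\Big)C.$$

Here $3\gamma=5.2072\ldots$. For $\tau=1.48$ the two coefficients are less than $2.729$ and $2.726$. Finally, $F+C=v(\bar{\mathrm P}_2)$, and $v(\mathrm P)\le Z$ in every outcome. ■

**Theorem 3.** In Model E the following bounds hold.

(i) If all capacities are equal, then $v(\mathrm P)\le(2+1/e)\,v(\bar{\mathrm P}_2)$.

(ii) For arbitrary capacities, $v(\mathrm P)\le\frac{25}9\,v(\bar{\mathrm P}_2)\le2.78\,v(\bar{\mathrm P}_2)$.

In both cases a solution whose expected cost satisfies the bound can be found in polynomial time.

*Proof.* Run ROUND(1). Since $\theta=1$, Lemmas 3 and 5 give

$$\mathbb EZ\le2F+\mathbb EV+\big(1+2\gamma/e+2\gamma\delta\big)C\le2F+\mathbb EV+2.281\,C,\tag{6}$$

where $V=\sum_t\omega_t\sum_jR_{tj}\,d/k_j$.

(i) If every $k_j=k$, then $V=(d/k)\sum_t\omega_tu_t$, so $\mathbb EV\le nd/(ek)$. Summing the constraints (ii) of P gives $nd/k\le F$. Thus $\mathbb EZ\le(2+1/e)F+2.281\,C$, and $2.281<2+1/e$.

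(ii) In general $\mathbb ER_{tj}\le\xi_{tj}$, so $\mathbb EV\le F$ by (1) and constraint (ii) of P. Hence $\mathbb EZ\le3F+2.281\,C$.

Make a second run in which Step 2 is replaced by $S=\emptyset$ and $X=R=\xi$. Lemma 3(i) remains true, and it is the only property of SAMPLE used in Lemma 5. Now $u_t=1$, so the second run has cost

$$Z'\le2F+(1+2\gamma+2\gamma\delta)C\le2F+4.476\,C.$$

The cheaper of the two solutions has expected cost at most

$$\tfrac79\,\mathbb EZ+\tfrac29\,Z'\le\tfrac{25}9F+2.77\,C\le\tfrac{25}9(F+C).\qquad ■$$

## VI. SOME WORST-CASE EXAMPLES

The examples below show that a capacity-independent ratio needs both a restriction on the concentrator costs and the constraints $x_{ij}\le y_j$. In all of them the potential sites are terminal sites, as in [13]. Parts (i) and (iii) of the next proposition adapt standard examples [11, 14].

**Proposition 1.** The following statements hold for metric line costs.

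(i) If the $d_j$ are unrestricted, $v(\mathrm P)/v(\bar{\mathrm P}_2)$ can equal $k$.

(ii) In Model A with $a=0$ and $1\le\mu\le k$, the largest value of $v(\mathrm P)/v(\bar{\mathrm P})$ is $k/\mu$.

(iii) In Model A with $a=0$ and any fixed $\mu>0$, the supremum of $v(\mathrm P)/v(\bar{\mathrm P}_2)$ is at least 2. The same is true in Model E with equal capacities.

*Proof.* (i) Place $k+1$ terminals at one point, at distance 1 from the central site. Let two of them be sites, with $d_1=0$ and $d_2=1$. Then $v(\mathrm P)=1$. The solution $y=(1,1/k)$, $x_{i1}=k/(k+1)$, $x_{i2}=1/(k+1)$ is feasible in $\bar{\mathrm P}_2$ and costs $1/k$. The ratio never exceeds $k$ [13, Theorem 5].

(ii) We have $c_{ij}+d_j/k\ge\kappa c_{i0}$ for all $j$. So the network of direct lines costs at most $v(\bar{\mathrm P})/\kappa$. For equality, let every terminal be a site, at distance 1 from the central site and 2 from every other terminal. Then $v(\mathrm P)=n$, while $x_{jj}=1$, $y_j=1/k$ costs $n\mu/k$.

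(iii) Let $k\ge\mu$. Place $n=k+\lceil\mu\rceil$ terminals, all of them sites, at one point at distance 1 from the central site. A network with no concentrator costs $n\ge2\mu$. With one it costs at least $\mu+\lceil\mu\rceil$, and with more it costs at least $2\mu$. The solution $y_j=1/k$, $x_{ij}=1/n$ for $j\ge1$ is feasible in $\bar{\mathrm P}_2$ and costs $\mu n/k$. Now let $k\to\infty$. In Model E use the same solution with $n=k+1$ and $d=1$. ■

**Proposition 2.** The factor 2 in Theorem 1 cannot be replaced by a smaller constant valid for all $\mu$. This holds even for the gap $v(\mathrm P)-v(\bar{\mathrm P}_2)$, with $a=0$ and all points on a line.

*Proof.* Fix $\mu>0$, a number $0<b<1$, and an integer $q\ge2\mu/(1-b)$. Put the central site at the origin, $k+q$ terminals at the point 1, and one terminal at the point $1+b$. Site 1 is at the point 1, and site 2 is at the point $1+b$. Opening site 1 shows that $v(\mathrm P_\infty)\le\mu+1$.

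A capacitated network without site 1 costs at least $kb$. With site 1 alone it costs at least $\mu+q\ge3\mu+qb$. With both sites it costs at least $\mu(2+b)+qb$. For large $k$, therefore, $v(\mathrm P)\ge\mu(2+b)+qb$.

With $n=k+q+1$ and $k>q$, the solution $y=(1,(q+1)/k)$, $x_{i1}=k/n$, $x_{i2}=(q+1)/n$ is feasible in $\bar{\mathrm P}_2$. It costs at most $\mu+(q+2)b+2\mu(q+1)/k$. For large $k$ it follows that

$$\frac{v(\mathrm P)-v(\bar{\mathrm P}_2)}{v(\mathrm P_\infty)}\ge\frac{\mu(1+b)-2}{\mu+1}.$$

The right-hand side tends to 2 as $\mu\to\infty$ and $b\to1$. ■

Table I compares the ratios with the earlier ones.

**TABLE I.** Worst-case ratios for metric instances. The last column bounds both $v(\mathrm P)/v(\bar{\mathrm P}_2)$ and the expected approximation ratio.

| Model | Earlier bound on $v(\mathrm P)/v(\bar{\mathrm P}_2)$ | Earlier approximation ratio | This paper |
|---|---|---|---|
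| A | $k$ [13] | $3+\varepsilon$ [2] | 2.73 |
| E, equal capacities | 4 [9] | $3+\varepsilon$ [2, 7] | $2+1/e$ |
| E, arbitrary capacities | 4 [9] | $3+\varepsilon$ [7] | 2.78 |

## VII. CONCLUDING REMARKS

For metric line costs and concentrator costs $a+\mu c_{j0}$, the two Lagrangian duals of SSCLP behave differently. Relaxing the capacity constraints can lose a factor proportional to $k$, while relaxing the assignment constraints loses at most 2.73. The following questions remain open.

(i) Is the supremum of $v(\mathrm P)/v(\bar{\mathrm P}_2)$ exactly 2 in Models A and E? The value 2 is known when several facilities may be opened at one site [11].

(ii) Our analysis ignores the unused capacity of the sampled concentrators. Can that capacity be used to improve the ratios?

(iii) In Model A, are there always multipliers for which the round-up procedure of [13] returns upper and lower bounds within a constant factor of each other?
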